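# Conjunctive Clustering by Sample Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mishra, Ron, and Swaminathan gave a sublinear-time algorithm for describing a diverse collection of near-bicliques that swamps all large bicliques of a bipartite graph. We give a short, self-contained proof of their guarantee, with better constants, using a pared-down version of their algorithm. The proof has two lemmas. The first is deterministic: the sampled part of every large biclique lies inside a near-biclique specified by a few sample points. The second is Hoeffding's inequality with a union bound. Their approximation of the maximum edge biclique follows as the case of one cluster.

**Keywords:** conceptual clustering, maximum edge biclique, graph containers, sample compression

## 1. Introduction

In conceptual clustering, each group of points must come with a description. A retailer, for example, may want a few long lists of products such that each list is bought, almost in full, by many customers. Mishra, Ron, and Swaminathan (2004), henceforth MRS, model this by a bipartite graph $G=(U,W,E)$ that joins points in $U$ to their attributes in $W$. A conjunction of attributes and the points satisfying it form a biclique. Since a biclique with the most edges is NP-hard to find (Peeters, 2003), they allow each point to miss an $\epsilon$-fraction of the conjunction.

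Their main result (MRS, Theorem 2) is that a sample of size independent of $|U|$ suffices to describe up to $k$ such clusters with two properties. No cluster nearly covers another, and every large biclique is either nearly covered by one cluster or not much larger than any of them. This paper gives a simpler proof of that result.

### 1.1. Our results

**Collections of conjunctive clusters.** Theorem 1 gives every guarantee of Theorem 2 of MRS, with the same success probability and within the stated running time. Two guarantees become stronger (the terms are defined in Section 2). The swamping parameters improve from $(2\delta+4\epsilon,3\epsilon)$ to $(\delta+\epsilon,\epsilon)$. Also, if fewer than $k$ clusters are output, then *every* large biclique is $(\delta+\epsilon)$-dominated by one of them.

**Maximum edge biclique.** Setting $k=1$ gives the guarantee of Theorem 1 of MRS, with the factor $1-2\epsilon$ improved to $1-\epsilon$.

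### 1.2. The algorithm

We keep the design of MRS: small subsets of a sample, called seeds, propose their common neighborhoods as descriptions, and a greedy pass chooses among them. We use one sample instead of two, allow seeds of every size up to a bound, and rank candidates by their sampled edges. The sample size and the overlap threshold are also reset. Our theorem concerns this version of the algorithm.

The simplification comes from reversing the order of the analysis. MRS first fix some target bicliques. They show that a random seed approximately recovers each target, by classifying attributes according to degree and splitting into cases. They then estimate sizes and overlaps on a second sample, and pass from the targets to all bicliques by a triangle-like inequality.

We first look at the output. If it is wrong, one biclique witnesses this. A suitably *chosen* seed covers all the sampled edges of that witness, so the greedy pass cannot have neglected it. Hence the sample must misrepresent the output or its witness. This is unlikely, because a few sample points determine both. The argument needs no degree classes, no target bicliques, and no triangle inequality. It also avoids a case that the original proof leaves untreated (see the Appendix).

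### 1.3. Related work

**Conjunctive clustering.** The problem, the use of seeds, and the greedy selection are due to Mishra, Ron, and Swaminathan (2003, 2004), who build on the clique tester of Goldreich, Goldwasser, and Ron (1998). We know of no other proof of their theorem. Wang (2013) gives an approximation scheme for a related problem in which the objective counts vertices.

**Graph containers.** Lemma 1 is a bipartite instance of the fingerprint argument of Kleitman and Winston (1982). The closest use of it that we know is by Blais and Seth (2023), who analyze testers for cliques and colorability by a union bound over the fingerprints in a sample.

**Sample compression.** The principle that a hypothesis specified by a few sample points generalizes is due to Littlestone and Warmuth (1986); see also Floyd and Warmuth (1995). Lemma 2 is their argument, applied to a clustering together with its witness. Our contribution is the observation that these two classical ideas suffice for the whole theorem.

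### 1.4. Overview

Section 2 defines the problem. Section 3 proves the seed lemma. Section 4 presents the algorithm and completes its analysis.

## 2. Preliminaries and problem definitions

Fix $G=(U,W,E)$, an integer $k\ge1$, and parameters $0<\epsilon\le 1/2$, $0\le\delta\le1$, and $0<\rho_U,\rho_W\le 1$, as in MRS. An algorithm can draw a uniform vertex of $U$ and read its neighborhood in time $O(|W|)$.

Write $\Gamma(u)$ for the neighborhood of $u$. For $S\subseteq U$ and $D\subseteq W$, let
$$
\Gamma(S)=\bigcap_{u\in S}\Gamma(u),\qquad
\Gamma_\epsilon(D)=\{u\in U:\ |\Gamma(u)\cap D|\ge(1-\epsilon)|D|\},
$$
with $\Gamma(\emptyset)=W$.

A *bisubgraph* is a pair $(A,B)$ with left side $A\subseteq U$ and right side $B\subseteq W$. Unions, differences, and sizes of bisubgraphs refer to their edge sets $E\cap(A\times B)$. The pair is a *biclique* if $B\subseteq\Gamma(A)$, and an *$\epsilon$-biclique* if $A\subseteq\Gamma_\epsilon(B)$. A description $D\subseteq W$ determines the $\epsilon$-biclique
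$$
H(D)=(\Gamma_\epsilon(D),D).
$$
Let $\mathcal B$ be the set of bicliques $(A,B)$ with $|A|\ge\rho_U|U|$ and $|B|\ge\rho_W|W|$.

**Definition 1 (MRS).** For bisubgraphs $H,K$, not both without edges, let
$$
d(H,K)=\frac{|K\setminus H|}{|H\cup K|}=1-\frac{|H|}{|H\cup K|}.
$$
We say that $H$ *$\alpha$-dominates* $K$ if $d(H,K)\le\alpha$. A collection is *$\delta$-diverse* if no member $\delta$-dominates another. It *$(\alpha,\beta)$-swamps* $K$ if some member $\alpha$-dominates $K$, or if $|K|\le(1+\beta)|H|$ for every member $H$.

**Problem 1.** Output at most $k$ descriptions $D$, each with $|D|\ge\rho_W|W|$ and $|\Gamma_\epsilon(D)|\ge(1-\epsilon)\rho_U|U|$. The collection $\mathcal C$ of the corresponding $H(D)$ must be $\delta$-diverse and must $(2\delta+4\epsilon,3\epsilon)$-swamp every member of $\mathcal B$. Moreover, if $|\mathcal C|<k$ and $\mathcal B$ has a $\delta$-diverse subcollection of size $k$, then each biclique in some such subcollection must be $(\delta+4\epsilon)$-dominated by a member of $\mathcal C$.

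Theorem 2 of MRS states that their algorithm solves Problem 1 with probability at least $4/5$. The stated time is linear in $|W|$, exponential in $\mathrm{poly}(1/\epsilon)$, and quasi-polynomial in $k$, $1/\rho_U$, and $1/\rho_W$.

We replace the last two requirements of Problem 1 by a single one.

**Definition 2.** A collection $\mathcal C$ *accounts for* $K\in\mathcal B$ if either

- (a) $d(H,K)\le\delta+\epsilon$ for some $H\in\mathcal C$, or
- (b) $|\mathcal C|=k$ and $|K|\le(1+\epsilon)|H|$ for all $H\in\mathcal C$.

A collection that accounts for every member of $\mathcal B$ also $(\delta+\epsilon,\epsilon)$-swamps every member. If it has size less than $k$, then (a) holds for every $K\in\mathcal B$. So it meets both requirements.

**Sample averages.** For a function $f$ on $U$, let $\mu(f)$ be its average over $U$. For a sample $X=(x_1,\dots,x_m)$, let $\mu_X(f)=\frac1m\sum_i f(x_i)$. Inside $\mu$ and $\mu_X$, a subset of $U$ stands for its indicator function. An edge set $F$ stands for its *degree function*, whose value at $u\in U$ is the number of edges of $F$ at $u$. Thus $\mu(F)=|F|/|U|$. The quantity $d$ and its sample analogue are
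$$
d(H,K)=1-\frac{\mu(H)}{\mu(H\cup K)},\qquad
d_X(H,K)=1-\frac{\mu_X(H)}{\mu_X(H\cup K)}.
$$

The only outside result we use is Hoeffding's (1963) inequality: the average of $m$ independent $[0,1]$-valued random variables differs from its expectation by more than $\lambda$ with probability at most $2e^{-2m\lambda^2}$.

## 3. A good seed

Let $s=\lceil\epsilon^{-1}\ln(2/\rho_W)\rceil$. A *seed* is a subset of $U$ with at most $s$ elements.

**Lemma 1.** *Let $(A,B)$ be a biclique with $|B|\ge\rho_W|W|$, where $A$ may be empty. There is a seed $S\subseteq A$ such that $B\subseteq\Gamma(S)$ and $A\subseteq\Gamma_\epsilon(\Gamma(S))$.*

**Proof:** Take a largest $S\subseteq A$ satisfying $|\Gamma(S)|\le(1-\epsilon)^{|S|}|W|$; the empty set satisfies this. Since $B\subseteq\Gamma(S)$, we have $\rho_W\le e^{-\epsilon|S|}$, so $|S|\le s$. If some $u\in A$ lay outside $\Gamma_\epsilon(\Gamma(S))$, then $|\Gamma(S\cup\{u\})|<(1-\epsilon)|\Gamma(S)|$, and $S\cup\{u\}$ would be a larger choice. □

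## 4. Conjunctive clustering algorithm

### 4.1. Conjunctive clustering

Set
$$
\eta=\epsilon\rho_U/32,\qquad z=ks/\eta^2,\qquad m=\lceil 10z\ln z\rceil .
$$

> **One-Sample Clustering Algorithm**
>
> 1. Draw $X=(x_1,\dots,x_m)$ uniformly and independently from $U$.
> 2. For each seed $S\subseteq X$, let $D=\Gamma(S)$. List $D$ as a *candidate* if $|D|\ge\rho_W|W|$ and $\mu_X(\Gamma_\epsilon(D))\ge(1-\epsilon/2)\rho_U$.
> 3. Start with $\mathcal C=\emptyset$, and scan the candidates in nonincreasing order of $\mu_X(H(D))$. If $|\mathcal C|<k$ and $d_X(H,H(D))>\delta+\epsilon/2$ for all $H\in\mathcal C$, then output $D$ and add $H(D)$ to $\mathcal C$.

The algorithm represents each $H(D)$ by $D$, and examines it only at the sampled vertices.

**Theorem 1.** *The algorithm outputs at most $k$ descriptions. With probability at least $4/5$, the following all hold:*

1. *Each output $D$ has $|D|\ge\rho_W|W|$ and $|\Gamma_\epsilon(D)|\ge(1-\epsilon)\rho_U|U|$.*
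2. *$\mathcal C$ is $\delta$-diverse.*
3. *$\mathcal C$ accounts for every biclique in $\mathcal B$.*

*In particular, the output then solves Problem 1. The running time is $\big(ks/(\epsilon\rho_U)\big)^{O(s)}|W|$. This is linear in $|W|$, exponential in $\mathrm{poly}(1/\epsilon)$, and quasi-polynomial in $k$, $1/\rho_U$, and $1/\rho_W$.*

We first say what is needed from the sample. Before $X$ is drawn, do the following for every collection $\mathcal C$ of at most $k$ bisubgraphs. If $\mathcal C$ fails to account for some biclique in $\mathcal B$, fix one such biclique $K$ as its *witness*, and put $\mathcal C^+=\mathcal C\cup\{K\}$. Otherwise put $\mathcal C^+=\mathcal C$.

**Definition 3.** The *tests* of $\mathcal C$ are the indicators of the left sides of the members of $\mathcal C^+$, and the degree functions of the unions $J\cup J'$ with $J,J'\in\mathcal C^+$, possibly equal. The sample $X$ is *faithful* to $\mathcal C$ if every test $f$ satisfies
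$$
|\mu_X(f)-\mu(f)|\le\eta\max f .
$$

There are at most $(k+1)+\binom{k+2}{2}\le5k^2$ tests.

**Lemma 2.** *With probability at least $4/5$, the sample $X$ is faithful to every collection $\{H(\Gamma(S_1)),\dots,H(\Gamma(S_j))\}$ given by $j\le k$ seeds $S_1,\dots,S_j\subseteq X$.*

**Proof:** Specify the seeds by their positions in $X$. Since $z\ge4096k$, we have $m+1\le z^2$. So the number of specifications is at most $\sum_{j=0}^k(m+1)^{sj}\le 2z^{2ks}$.

Fix a specification, and condition on the vertices in the at most $ks$ positions it uses. This determines the collection, and therefore its tests. Let $f$ be a nonzero test, scaled so that $\max f=1$. Redrawing the conditioned positions produces an independent uniform sample, and changes $\mu_X(f)$ by at most $ks/m\le\eta/2$. Hoeffding's inequality for the redrawn sample gives
$$
\Pr\big[\,|\mu_X(f)-\mu(f)|>\eta\,\big]\le 2e^{-m\eta^2/2}\le 2z^{-5ks}.
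$$
By a union bound over tests and specifications, the failure probability is at most $2z^{2ks}\cdot5k^2\cdot2z^{-5ks}\le20k^2/z^3<1/5$. □

**Proof of Theorem 1:** Let $\mathcal C$ be the final collection. By Lemma 2, with probability at least $4/5$ the sample is faithful to $\mathcal C$. Assume that it is. The rest of the proof is deterministic.

*Sides.* By Step 2 and faithfulness, each output $D$ has $|D|\ge\rho_W|W|$ and
$$
\mu(\Gamma_\epsilon(D))\ge(1-\epsilon/2)\rho_U-\eta\ge(1-\epsilon)\rho_U .
$$
This proves item 1.

*Estimates.* Every $J=(A,B)\in\mathcal C^+$ is therefore an $\epsilon$-biclique with $\mu(A)\ge\rho_U/2$. Hence $\mu(J)\ge\rho_U|B|/4>0$, and the degree function of $J$ is at most $|B|\le4\mu(J)/\rho_U$. So if $F=J\cup J'$ with $J,J'\in\mathcal C^+$, the degree function of $F$ is at most $8\mu(F)/\rho_U$. Faithfulness gives
$$
|\mu_X(F)-\mu(F)|\le(\epsilon/4)\,\mu(F). \tag{1}
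$$
For $0<a\le b$ and $0<a'\le b'$ we have
$$
\left|\frac{a'}{b'}-\frac ab\right|=\frac{|(a'-a)+(a'/b')(b-b')|}{b}\le\frac{|a'-a|+|b'-b|}{b}.
$$
Take $a=\mu(J)$ and $b=\mu(J\cup J')$, and let $a',b'$ be the corresponding sample averages. Then (1) yields
$$
|d_X(J,J')-d(J,J')|\le\epsilon/2\qquad\text{for all }J,J'\in\mathcal C^+. \tag{2}
$$

*Diversity.* Suppose $H$ was added before $H'$. Then $\mu_X(H)\ge\mu_X(H')$, so
$$
d_X(H',H)\ge d_X(H,H')>\delta+\epsilon/2 .
$$
By (2), neither $\delta$-dominates the other. This proves item 2.

*Swamping.* Suppose item 3 fails, and let $K=(A,B)\in\mathcal C^+$ be the witness of $\mathcal C$. Apply Lemma 1 to the biclique $(A\cap X,B)$. It gives a seed $S\subseteq X$ for which $D=\Gamma(S)$ satisfies
$$
B\subseteq D,\qquad A\cap X\subseteq\Gamma_\epsilon(D). \tag{3}
$$
This $D$ is a candidate, because $|D|\ge\rho_W|W|$ and
$$
\mu_X(\Gamma_\epsilon(D))\ge\mu_X(A)\ge\rho_U-\eta\ge(1-\epsilon/2)\rho_U .
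$$
By (3), every edge of $K$ at a sampled vertex belongs to $H(D)$. Consequently,
$$
\mu_X(K)\le\mu_X(H(D)),\qquad d_X(H,K)\le d_X(H,H(D))\quad\text{for all }H\in\mathcal C. \tag{4}
$$

If $d_X(H,H(D))\le\delta+\epsilon/2$ for some $H\in\mathcal C$, then (4) and (2) give $d(H,K)\le\delta+\epsilon$. This includes the case that $D$ itself was output.

Otherwise, Step 3 can have passed over $D$ only because $\mathcal C$ already had $k$ members. Every $H\in\mathcal C$ then satisfies $\mu_X(H)\ge\mu_X(H(D))\ge\mu_X(K)$. By (1),
$$
|K|\le\frac{1+\epsilon/4}{1-\epsilon/4}\,|H|\le(1+\epsilon)|H| .
$$

In both cases $\mathcal C$ accounts for its witness, a contradiction. This proves item 3.

*Running time.* There are at most $(m+1)^s$ seeds. For each, computing $D$, the sampled edges of $H(D)$, and at most $k$ values of $d_X$ takes time $O(km|W|)$. Sorting adds $O(s\log m)$ per seed. The bound follows since $m=(ks/(\epsilon\rho_U))^{O(1)}$. □

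### 4.2. Approximate maximum biclique

**Corollary 3.** *Suppose $\mathcal B$ is nonempty, and run the algorithm with $k=1$ and $\delta=0$. With probability at least $4/5$, it outputs a description $D$ with $|D|\ge\rho_W|W|$, $|\Gamma_\epsilon(D)|\ge(1-\epsilon)\rho_U|U|$, and*
$$
|H(D)|\ge(1-\epsilon)\max_{K\in\mathcal B}|K| .
$$
*The running time is $\big(s/(\epsilon\rho_U)\big)^{O(s)}|W|$.*

**Proof:** Assume the conclusions of Theorem 1, and let $K\in\mathcal B$. The empty collection does not account for $K$, so $\mathcal C=\{H\}$ for some $H=H(D)$. In case (a) of Definition 2, $|H|\ge(1-\epsilon)|H\cup K|$. In case (b), $|H|\ge|K|/(1+\epsilon)$. Both bounds are at least $(1-\epsilon)|K|$. □

The exponent here is $O(\epsilon^{-1}\log(2/\rho_W))$, compared with $O(\epsilon^{-2}\log(1/(\epsilon\rho_W)))$ in MRS.

## 5. Conclusions and future work

The conjunctive clustering guarantee follows from one extremal choice and one union bound. The union bound ranges over all possible outputs, so our sample grows nearly linearly in $k$. This fits within the running time stated by MRS, but the sample they prescribe is only polylogarithmic in $k$. We leave open whether a sample that small suffices to swamp every large biclique.

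## Appendix

This remark is not used in the proof. It explains why we choose a witness for each possible output instead of fixing target bicliques in advance.

The proof of Theorem 2 in MRS fixes $k$ bicliques that swamp all of $\mathcal B$, shows that the output swamps these $k$, and infers that the output swamps all of $\mathcal B$. The last step does not treat a biclique that is smaller than all the targets, when all the targets are dominated by the output.

For example, take $k=2$, $\delta=\epsilon=1/100$, and $n$ a multiple of $100$. Let $G$ have three components:

- $H_1$, a complete $n\times n$ bipartite graph with a perfect matching removed;
- $K$, an $n\times(n/5)$ biclique;
- $H_2$, an $(n/10)\times(n/10)$ biclique.

The $\epsilon$-biclique $H_1$ contains two disjoint bicliques $K_1,K_2$ with $n^2/4$ edges each. The pair $\{K_1,K_2\}$ swamps every biclique by size, and $\{H_1,H_2\}$ swamps $K_1$ and $K_2$ by containment. Yet $d(H_i,K)>1/6$ for $i=1,2$, and $|K|=20|H_2|$. So $\{H_1,H_2\}$ does not $(2\delta+4\epsilon,3\epsilon)$-swamp $K$. The example concerns only this inference; it does not show that the original algorithm fails.
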